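\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,bm,cite}

\title{An Asymptotically Tight Bound for Approximating the Capacity Region of the Degraded Gaussian MIMO Broadcast Channel by Parallel Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bS}{\bm\Sigma}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bI}{\mathbf I}
\newcommand{\bO}{\mathbf 0}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newenvironment{Proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

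\begin{document}
\maketitle

\begin{abstract}
We consider the degraded Gaussian multiple-input multiple-output (MIMO) broadcast channel with $n$ antennas and a covariance constraint. We ask how well its capacity region can be approximated by that of a parallel channel, i.e., of any finite collection of scalar Gaussian broadcast channels. When the number of users is unrestricted, we show that the worst-case approximation factor is $(1+o(1))\,n/(2\log n)$. For every $\epsilon>0$ and large $n$, polynomially many users already force a factor of $n^{1-\epsilon}$. If the best of $M$ parallel outer bounds may be chosen for each weighted sum rate, the worst-case factor is still at least of order $n/\log(nM)$. Our examples use very low and widely spread signal-to-noise ratios. Weak users are necessary for such a loss: if every user has a capacity of at least $1/n$ nats, the factor is $O(\log n)$.
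\end{abstract}

\section{Introduction}

In the degraded Gaussian multiple-input multiple-output (MIMO) broadcast channel, a transmitter with $n$ antennas sends independent messages to $K$ receivers whose noise covariance matrices are ordered. Its capacity region is found in~\cite{WSS}. The converse there uses channel enhancement, which builds a separate comparison channel for every boundary point, because the entropy-power argument for the scalar channel~\cite{Bergmans} does not carry over directly. Ekrem and Ulukus~\cite{EU} remove these comparison channels by working with the Fisher information matrix. Their proof and the region it produces remain matrix-valued: the region is a union over all ways of writing the covariance constraint as a sum of $K$ positive semi-definite matrices.

One may hope to go a step further and remove the matrices as well. The point-to-point MIMO channel is equivalent to a set of scalar channels~\cite{Telatar}. Under a covariance constraint, the secrecy capacity of the MIMO wiretap channel is a sum of scalar terms~\cite{BLPS}. For broadcasting, the corresponding model is the parallel Gaussian broadcast channel~\cite{HH,ElGamal,Tse,LG}. Its converse needs only the scalar entropy-power inequality, and its boundary is found by a greedy water-filling procedure. The matrices of a degraded MIMO channel cannot, in general, be diagonalized together. However, this does not exclude that some other parallel channel, with many more sub-channels and unrelated gains, has nearly the same capacity region.

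Here, we determine how far such a simplification can go. For two users, it is possible to any accuracy. For an unrestricted number of users, the best factor that can be guaranteed is $(1+o(1))\,n/(2\log n)$, and nearly the same loss occurs with polynomially many users. We also allow the parallel channel to change with the boundary point, as the comparison channel does in~\cite{WSS}. In this case, a constant factor can require exponentially many parallel channels in $n$. These statements concern parallel channels only. The enhanced channels of~\cite{WSS} need not be parallel, and neither are the diagonal channels with a non-diagonal covariance constraint studied in~\cite{BPPS}.

Our lower bound rests on two observations. First, degradedness places no restriction on the shape of the region at low signal-to-noise ratio (SNR), once the rate axes are rescaled. The weighted sum rate then becomes the semi-definite program of quantum state discrimination~\cite{YKL}. Second, the weighted sum rate of a set of users in a parallel channel depends only on which other sets it intersects. By concentration of measure, a small random cap on the sphere is likely to intersect any given set that is not too small. Hence a parallel channel that gives a large rate to users with well-spread directions must do so for users in a small cap, whereas the MIMO channel does not.

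We are not aware of earlier work on this approximation factor. The closest channel comparison we know is in~\cite{JG}, which bounds the sum-rate gain of dirty paper coding over time division by $\min\{n,K\}$. Reference~\cite{LTU} studies broadcasting at low SNR. The limits of parallel regions that we use are the max-zonoids of~\cite{Molchanov}, where the two-dimensional case is characterized. On sets of users they give coverage functions, which are known to be polynomially far from some submodular functions~\cite{Sketch,Devanur}. Those examples do not come from Gaussian channels and involve no antenna parameter. Our upper bound uses the selection argument of Dvoretzky and Rogers~\cite{DR}. Our construction with few users follows the idea in~\cite{KR} of using hypercontractivity to analyze sampling by a random subspace.

\section{Channel Model and Main Results}

All logarithms are natural unless a base is shown. The degraded $K$-user Gaussian MIMO broadcast channel is
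\begin{align}
\mathbf Y_k=\mathbf X+\mathbf N_k,\quad k=1,\ldots,K
\end{align}
where $\mathbf X\in\mathbb R^n$ and the Gaussian noises have covariance matrices $\bO\prec\bS_1\preceq\ldots\preceq\bS_K$. The input satisfies $E[\mathbf X\mathbf X^\top]\preceq\mathbf S$ with $\mathbf S\succ\bO$. After multiplying by $\mathbf S^{-1/2}$, we can assume $\mathbf S=\bI$. We write
\begin{align}
\bG_k=\bS_k^{-1},\qquad C_k=\frac12\log|\bI+\bG_k|
\end{align}
so that $C_1\geq\ldots\geq C_K>0$ are the single-user capacities.

\begin{Theo}[\!\!\cite{WSS,EU}]
\label{th:capacity}
The capacity region $\cC$ consists of the non-negative rate tuples for which
\begin{align}
R_k\leq\frac12\log\frac{|\sum_{i=1}^{k}\bK_i+\bS_k|}{|\sum_{i=1}^{k-1}\bK_i+\bS_k|},\quad k=1,\ldots,K
\label{eq:region}
\end{align}
for some matrices $\bK_i\succeq\bO$ with $\sum_{i=1}^K\bK_i=\bI$.
\end{Theo}

For a rate region $\mathcal R$ and weights $\bmu\in\mathbb R_+^K$, let
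\begin{align}
\phi_{\mathcal R}(\bmu)=\max_{(R_1,\ldots,R_K)\in\mathcal R}\ \sum_{k}\mu_kR_k
\end{align}
Our regions are compact, convex and closed under decreasing rates. Thus, inclusion between two regions is equivalent to the corresponding inequality between these functions.

A {\it parallel channel} has finitely many scalar inputs $X_j$, and user $k$ observes $\sqrt{\gamma_{jk}}X_j+N_{jk}$ for every $j$. The noises are independent standard Gaussians. The gains $\gamma_{jk}\geq0$ are arbitrary, so the order of the users may depend on $j$. Input $j$ has power at most $p_j$, and the total power is at most $P>0$. If $P\geq\sum_jp_j$, we say that there is no total power constraint.

The capacity region $\cP$ of this channel is the union, over the admissible power allocations, of the sums of the scalar capacity regions~\cite{HH,ElGamal,Tse}. With power $p$, sub-channel $j$ has the maximum weighted sum rate~\cite{Tse,LG}
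\begin{align}
\int_0^p\max_k\mu_ku_{jk}(s)\,ds,\qquad u_{jk}(s)=\frac{\gamma_{jk}}{2(1+\gamma_{jk}s)}
\end{align}
This is concave in $p$, so Lagrange duality gives
\begin{align}
\phi_{\cP}(\bmu)=\min_{\lambda\geq0}\Big\{\lambda P+\sum_j\int_0^{p_j}\Big[\max_k\mu_ku_{jk}(s)-\lambda\Big]^+ds\Big\}
\label{eq:parallel}
\end{align}
Without a total power constraint, the minimum is at $\lambda=0$.

\begin{Def}
For $M\geq1$, let $\Lambda_M(\cC)$ be the infimum of all $\Lambda$ for which there are $M$ parallel channels whose capacity regions satisfy $\cP_i\supseteq\cC$ for every $i$, and
\begin{align}
\min_{1\leq i\leq M}\phi_{\cP_i}(\bmu)\leq\Lambda\,\phi_{\cC}(\bmu),\quad\forall\bmu\in\mathbb R_+^K
\label{eq:def}
\end{align}
\end{Def}
For $M=1$, the requirement is $\cC\subseteq\cP_1\subseteq\Lambda\cC$. For $M>1$, each weighted sum rate is bounded using one of the $M$ channels; we do not intersect their regions.

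Our main result is the following pair of theorems. Every $o(1)$ term depends only on $n$ and vanishes as $n\to\infty$.

\begin{Theo}
\label{th:lower}
For every $n\geq3$, there is a degraded Gaussian MIMO broadcast channel with $n$ antennas and at most $(3\sqrt n)^n$ users such that, for every $M\geq1$,
\begin{align}
\Lambda_M(\cC)\geq(1-o(1))\,\frac{n}{2\left(\sqrt{\log n}+\sqrt{\log M}\right)^2}
\end{align}
\end{Theo}

\begin{Theo}
\label{th:upper}
Every degraded Gaussian MIMO broadcast channel with $n\geq2$ antennas and any number of users satisfies
\begin{align}
\Lambda_1(\cC)\leq(1+o(1))\,\frac{n}{2\log n}
\end{align}
If $C_K\geq1/n$, then $\Lambda_1(\cC)\leq4\lceil\log_2(16n^2)\rceil$. Both bounds hold even if the parallel channel must be degraded and have no total power constraint.
\end{Theo}

Thus, the supremum of $\Lambda_1(\cC)$ over all degraded $n$-antenna channels is asymptotic to $n/(2\log n)$. The next two theorems concern smaller numbers of users.

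\begin{Theo}
\label{th:poly}
For every $0<\epsilon<1$, there is a constant $a$ with the following property. For all sufficiently large $n$, some degraded Gaussian MIMO broadcast channel with $n$ antennas and at most $n^a$ users satisfies
\begin{align}
\Lambda_M(\cC)\geq\frac{n^{1-\epsilon}}{1+\log M},\quad\forall M\geq1
\end{align}
\end{Theo}

\begin{Theo}
\label{th:small}
If $K=2$, then $\Lambda_1(\cC)=1$, even without a total power constraint. For $K=3$ and $n=2$, there is a degraded channel for which no parallel channel without a total power constraint satisfies $\cC\subseteq\cP\subseteq1.11\,\cC$.
\end{Theo}

\section{Proof of Theorem~\ref{th:lower}}

\subsection{Background}

For $n\times n$ positive semi-definite matrices $\bB_1,\ldots,\bB_K$, we define
\begin{align}
f_{\bB}(\bmu)&=\max\Big\{\sum_k\mu_k\tr(\bB_k\bK_k):\ \bK_k\succeq\bO,\ \sum_k\bK_k=\bI\Big\}\label{eq:primal}\\
&=\min\big\{\tr\bW:\ \bW\succeq\mu_k\bB_k\ \ \forall k\big\}\label{eq:dual}
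\end{align}
The equality is semi-definite duality~\cite{YKL}. Both programs are strictly feasible, so both optima are attained. This function describes the capacity region at low SNR.

\begin{Lem}
\label{lem:low}
If $\bG_k\preceq\tau\bI$ for every $k$ with $\mu_k>0$, then
\begin{align}
\frac{f_{\bG}(\bmu)}{2(1+\tau)}\leq\phi_{\cC}(\bmu)\leq\frac{f_{\bG}(\bmu)}{2}
\end{align}
\end{Lem}
\begin{Proof}
The right-hand side of (\ref{eq:region}) equals
\begin{align}
\frac12\int_0^1\tr\Big[\Big(\sum_{i<k}\bK_i+t\bK_k+\bS_k\Big)^{-1}\bK_k\Big]dt
\end{align}
If $\mu_k>0$, the matrix being inverted lies between $\bS_k$ and $\bI+\bS_k\preceq(1+\tau)\bS_k$. The claim follows from (\ref{eq:primal}).
\end{Proof}

Next, fix unit vectors $\bv_1,\ldots,\bv_K\in\mathbb R^n$. For $T\subseteq[K]=\{1,\ldots,K\}$, let
\begin{align}
F(T)=\min\big\{\tr\bW:\ \bW\succeq\bO,\ \bW\succeq\bv_k\bv_k^\top\ \ \forall k\in T\big\}
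\label{eq:F}
\end{align}
This function is monotone and subadditive, and $F(\{k\})=1$. The following lemma realizes it in a degraded channel, although the vectors satisfy no order.

\begin{Lem}
\label{lem:embed}
For every $\eta>0$, there are a degraded channel with $n$ antennas and $K$ users, and weights $w_k>0$, such that
\begin{align}
\frac{F(T)}{1+\eta}\leq\phi_{\cC}(\bw_T)\leq(1+\eta)F(T),\quad\forall T\subseteq[K]
\label{eq:embed}
\end{align}
Here $\bw_T$ has entries $w_k$ for $k\in T$ and zero elsewhere.
\end{Lem}
\begin{Proof}
For $\delta>0$, set
\begin{align}
\bG_k=\sum_{i=k}^K\delta^i\bv_i\bv_i^\top+\delta^{K+1}\bI,\qquad w_k=2\delta^{-k}
\end{align}
Since $\bG_1\succeq\ldots\succeq\bG_K\succ\bO$, the channel is degraded. As $\delta\to0$, we have $\bG_k\to\bO$ and $w_k\bG_k/2\to\bv_k\bv_k^\top$. The maximum in (\ref{eq:primal}) is continuous in the matrices $\mu_k\bB_k$, so Lemma~\ref{lem:low} gives $\phi_{\cC}(\bw_T)\to F(T)$. There are finitely many sets $T$, and $F(T)\geq1$ unless $T$ is empty. Hence a small $\delta$ suffices.
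\end{Proof}

We also use two standard concentration results.

\begin{Lem}[\!\!\cite{Ledoux}, Chapter~2]
\label{lem:levy}
Let $\bz$ be uniform on the unit sphere of $\mathbb R^n$, $n\geq3$, and let $\chi$ be a $1$-Lipschitz function with median $m$. For $t\geq0$, each of the events $\chi(\bz)\geq m+t$ and $\chi(\bz)\leq m-t$ has probability at most $e^{-(n-2)t^2/2}$.
\end{Lem}

\begin{Lem}[\!\!\cite{DS}, Theorem~II.13]
\label{lem:singular}
For $t\geq0$, the largest singular value of an $n\times N$ matrix of independent standard Gaussians exceeds $\sqrt N+\sqrt n+t$ with probability at most $e^{-t^2/2}$.
\end{Lem}

\subsection{A Criterion for Distance from Parallel Channels}

We compare two random sets of users. The first has a small value of $F$, but rarely misses a given large set. The second is an independent sample with a large value of $F$.

\begin{Lem}
\label{lem:criterion}
Let $\pi$ be a distribution on $[K]$, let $T$ be a random subset of $[K]$, and let $N\geq1$ be an integer. Assume that
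\begin{enumerate}
\item[(a)] $F(T)\leq r$ with probability one;
\item[(b)] $\Pr[T\cap J=\emptyset]\leq\beta$ for every $J\subseteq[K]$ with $\pi(J)\geq1/(2N)$;
\item[(c)] $E[F(\{k_1,\ldots,k_N\})]\geq D$, where $k_1,\ldots,k_N$ are independent with law $\pi$.
\end{enumerate}
Then, for all positive integers $M,L$ with $ML\beta<1$, the channel in Lemma~\ref{lem:embed} satisfies
\begin{align}
\Lambda_M(\cC)\geq\frac{1-ML\beta}{(1+1/L)(1+\eta)^2}\cdot\frac{D-1/2}{r}
\label{eq:criterion}
\end{align}
\end{Lem}
\begin{Proof}
Let $\cP_1,\ldots,\cP_M\supseteq\cC$ satisfy (\ref{eq:def}), and let $P_i$ be the total power of the $i$th channel. For $A\subseteq[K]$, denote by $\Psi_{i,\lambda}(A)$ the expression in braces in (\ref{eq:parallel}) for that channel at $\bmu=\bw_A$. For all $i,\lambda,A$, we have
\begin{align}
\Psi_{i,\lambda}(A)\geq\phi_{\cP_i}(\bw_A)\geq\phi_{\cC}(\bw_A)\geq\frac{F(A)}{1+\eta}
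\label{eq:psi_lower}
\end{align}

We first select one channel and one multiplier. Put $V=\Lambda(1+\eta)r$. By (\ref{eq:def}), (\ref{eq:embed}) and (a), every realization of $T$ has a pair $(i,\lambda)$ with $\Psi_{i,\lambda}(T)\leq V$. In particular, $\lambda P_i\leq V$. Round $\lambda$ up to the nearest of the values $lV/(LP_i)$, $l=1,\ldots,L$. The term $\lambda P_i$ grows by at most $V/L$, and the integrals do not grow. Only $ML$ pairs remain. Therefore, one of them gives a function $\Psi=\Psi_{i,\lambda}$ for which the event
\begin{align}
\mathcal E=\{\Psi(T)\leq(1+1/L)V\}
\end{align}
has probability at least $1/(ML)$. We define
\begin{align}
H(J)=\Pr[T\cap J\neq\emptyset\mid\mathcal E],\qquad\theta=1-ML\beta
\end{align}
The function $H$ is monotone and subadditive. Moreover, (b) implies
\begin{align}
H(J)\geq\theta\quad\textrm{if }\pi(J)\geq\frac1{2N}
\label{eq:large}
\end{align}

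We next handle the small sets. Let $B$ be maximal under inclusion among the sets with
\begin{align}
\pi(B)<\frac1{2N},\qquad H(B)\leq\theta N\pi(B)
\end{align}
Such a set exists, since the empty set qualifies. We claim that
\begin{align}
H(J)\geq\theta\min\{1,N\pi(J)\},\quad\forall J\subseteq[K]\setminus B
\label{eq:all}
\end{align}
Suppose that $J$ violates (\ref{eq:all}). Then $J\neq\emptyset$, and $\pi(J)<1/(2N)$ by (\ref{eq:large}). Subadditivity gives $H(B\cup J)\leq\theta N\pi(B\cup J)<\theta$. Using (\ref{eq:large}) again, we get $\pi(B\cup J)<1/(2N)$, which contradicts the maximality of $B$.

Now let $T'=\{k_1,\ldots,k_N\}\setminus B$. For every $J\subseteq[K]$, the union bound and (\ref{eq:all}) yield
\begin{align}
\Pr[T'\cap J\neq\emptyset]\leq\min\{1,N\pi(J\setminus B)\}\leq\frac{H(J)}{\theta}
\label{eq:compare}
\end{align}
Deleting a user lowers $F$ by at most one. Hence, by (c),
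\begin{align}
E[F(T')]\geq D-N\pi(B)\geq D-\frac12
\label{eq:sample}
\end{align}

Finally, we use the form of a parallel channel. For the selected channel, let $J_{j,s,t}=\{k:w_ku_{jk}(s)>t\}$. Then
\begin{align}
\Psi(A)=\lambda P_i+\sum_j\int_0^{p_j}\!\!\int_\lambda^\infty\mathbf 1\{A\cap J_{j,s,t}\neq\emptyset\}\,dt\,ds
\label{eq:cake}
\end{align}
Consequently,
\begin{align}
\frac{D-1/2}{1+\eta}&\leq E[\Psi(T')]\label{eq:c1}\\
&\leq\frac1\theta E[\Psi(T)\mid\mathcal E]\label{eq:c2}\\
&\leq\frac{(1+1/L)\Lambda(1+\eta)r}{\theta}\label{eq:c3}
\end{align}
where (\ref{eq:c1}) follows from (\ref{eq:psi_lower}) and (\ref{eq:sample}), (\ref{eq:c2}) from (\ref{eq:compare}), (\ref{eq:cake}) and $\theta\leq1$, and (\ref{eq:c3}) from the definition of $\mathcal E$. Rearranging gives (\ref{eq:criterion}).
\end{Proof}

Multiplying a parallel region by a constant preserves the form (\ref{eq:parallel}). Thus, for $M=1$, this lemma also applies to inner approximations $\cP\subseteq\cC\subseteq\Lambda\cP$.

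\subsection{The Construction}

Let $\bv_1,\ldots,\bv_K$ be an $n^{-1/2}$-net of the unit sphere. The usual volume bound allows $K\leq(3\sqrt n)^n$. We take the channel in Lemma~\ref{lem:embed} with $\eta=1/n$, which does not depend on $M$.

Let $k(\bz)$ be the index of the net point closest to $\bz$, with ties broken by the smallest index. Let $\pi$ be the law of $k(\bz)$ for a uniform $\bz$. We choose
\begin{align}
N&=\lceil n\log n\rceil,\qquad L=\lceil\log n\rceil,\qquad\beta=\frac1{ML^2}\\
\rho&=\frac1{\sqrt n}+\sqrt{\frac{2\log(2N)}{n-2}}+\sqrt{\frac{2\log(1/\beta)}{n-2}}
\end{align}
and set $T=\{k:\|\bv_k-\bz\|\leq\rho\}$, where $\bz$ is uniform. We now verify the conditions of Lemma~\ref{lem:criterion}.

For (a), put $\alpha=\rho\sqrt n$. If $k\in T$, writing $\bv_k=\bz+(\bv_k-\bz)$ gives
\begin{align}
\bv_k\bv_k^\top\preceq(1+\alpha)\bz\bz^\top+(1+1/\alpha)\rho^2\bI
\end{align}
The right-hand side has trace $(1+\alpha)^2$. Hence (a) holds with
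\begin{align}
r=(1+\rho\sqrt n)^2\leq(2+o(1))\left(\sqrt{\log n}+\sqrt{\log M}\right)^2
\label{eq:r}
\end{align}
The estimate is uniform in $M$, because $\sqrt{\log(1/\beta)}\leq\sqrt{\log M}+\sqrt{2\log L}$.

For (b), let $\pi(J)\geq1/(2N)$. Let $\chi$ be the distance to the set of unit vectors $\bx$ with $k(\bx)\in J$, and let $m$ be its median. Lemma~\ref{lem:levy} gives
\begin{align}
\frac1{2N}\leq\Pr[\chi(\bz)=0]\leq e^{-(n-2)m^2/2}
\end{align}
so $m\leq\sqrt{2\log(2N)/(n-2)}$. By the other tail bound in Lemma~\ref{lem:levy}, we have $\chi(\bz)\leq\rho-n^{-1/2}$ with probability at least $1-\beta$. In that event, some $\bv_k$ with $k\in J$ is within distance $\rho$ of $\bz$. This proves (b).

For (c), let $\bg_1,\ldots,\bg_N$ be independent standard Gaussian vectors, and put $k_i=k(\bg_i/\|\bg_i\|)$. The net property gives $(\bg_i^\top\bv_{k_i})^2\geq(1-1/n)\|\bg_i\|^2$. Any $\bW$ that is feasible in (\ref{eq:F}) for $\{k_1,\ldots,k_N\}$ therefore satisfies
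\begin{align}
\Big(1-\frac1n\Big)\sum_i\|\bg_i\|^2\leq\sum_i\bg_i^\top\bW\bg_i\leq\Big\|\sum_i\bg_i\bg_i^\top\Big\|\tr\bW
\end{align}
With probability tending to one, the left-hand side is at least $(1-o(1))nN$, by Chebyshev's inequality. Also with probability tending to one, the operator norm is at most $(\sqrt N+2\sqrt n)^2=(1+o(1))N$, by Lemma~\ref{lem:singular}. Thus, (c) holds with $D=(1-o(1))n$.

Since $ML\beta=1/L$, inserting this $D$ and (\ref{eq:r}) into (\ref{eq:criterion}) proves Theorem~\ref{th:lower}.

\section{Proof of Theorem~\ref{th:upper}}

\subsection{Background}

We first give a sufficient condition for a parallel approximation to exist.

\begin{Lem}
\label{lem:realize}
Let $(\xi_1,\ldots,\xi_K)$ be a non-negative random vector with finite mean such that
\begin{align}
\phi_{\cC}(\bmu)\leq E\Big[\max_k\mu_k\xi_k\Big]\leq\Lambda\phi_{\cC}(\bmu),\quad\forall\bmu\in\mathbb R_+^K
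\label{eq:xi}
\end{align}
Then, for every $\Lambda'>\Lambda$, some degraded parallel channel without a total power constraint satisfies $\cC\subseteq\cP\subseteq\Lambda'\cC$.
\end{Lem}
\begin{Proof}
Let $\bar\mu_k=\max_{i\leq k}\mu_i$. A receiver can decode any message intended for a weaker one, so rate can be moved to a user with a smaller index. Hence $\phi_{\cC}(\bar{\bmu})=\phi_{\cC}(\bmu)$. Also, $\max_k\bar\mu_k\xi_k=\max_k\mu_k\bar\xi_k$ with $\bar\xi_k=\max_{i\geq k}\xi_i$. Applying (\ref{eq:xi}) at $\bar{\bmu}$, we may therefore assume $\xi_1\geq\ldots\geq\xi_K$.

On the simplex $\sum_k\mu_k=1$, the function $\phi_{\cC}$ is bounded away from zero. Multiply $\xi$ by a constant in $(1,\Lambda'/\Lambda)$. Both inequalities in (\ref{eq:xi}), with $\Lambda'$ in place of $\Lambda$, now have a positive margin on this simplex. It is thus enough to approximate the middle term uniformly there.

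Approximating $\xi$ in mean by an ordered positive vector with finitely many values, we reduce this term to a finite sum of functions $\max_k\mu_kb_k$ with $b_1\geq\ldots\geq b_K>0$. For each of them, take $m$ sub-channels with unit power and gains $2b_k/m$. Their total weighted sum rate is
\begin{align}
\int_0^1\max_k\frac{\mu_kb_k}{1+2b_ks/m}\,ds
\end{align}
which tends to $\max_k\mu_kb_k$ uniformly on the simplex as $m\to\infty$.
\end{Proof}

For weak users, we obtain $\xi$ from a random beam. Let $\bg$ be a standard Gaussian vector in $\mathbb R^n$, and define
\begin{align}
e_{\bB}(\bmu)=E\Big[\max_k\mu_k\,\bg^\top\bB_k\bg\Big]
\end{align}

\begin{Lem}
\label{lem:beam}
There are constants $\kappa_n=(1+o(1))\,n/(2\log n)$ such that
\begin{align}
e_{\bB}(\bmu)\leq f_{\bB}(\bmu)\leq\kappa_ne_{\bB}(\bmu)
\end{align}
for all $K$, all $n\times n$ matrices $\bB_k\succeq\bO$ and all $\bmu\in\mathbb R_+^K$.
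\end{Lem}
This lemma compares the squared $2$-summing and Gaussian norms of an operator on $\mathbb R^n$; see~\cite{TJ} for these notions. Its order of magnitude is a classical consequence of the argument in~\cite{DR}. Since we need the leading constant, we prove it in Appendix~\ref{app:beam}.

\subsection{Construction of the Parallel Channel}

We call user $k$ strong if $C_k\geq1/n$, and weak otherwise. Accordingly, we split $\bmu=\bmu^{\rm s}+\bmu^{\rm w}$.

We begin with the strong users. Let $A(\bmu)$ be the area of the union of the rectangles $[0,\mu_k^{\rm s}]\times[0,C_k]$, i.e.,
\begin{align}
A(\bmu)=\int_0^{C_1}\max_k\mu_k^{\rm s}\,\mathbf 1\{C_k>t\}\,dt
\label{eq:area}
\end{align}
With $\ell=\lceil\log_2(16n^2)\rceil$, we will show that
\begin{align}
\phi_{\cC}(\bmu^{\rm s})\leq A(\bmu)\leq4\ell\,\phi_{\cC}(\bmu^{\rm s})
\label{eq:strong}
\end{align}
The sum rate of a set of users is at most the largest $C_k$ in that set, because the strongest of them can decode all of their messages. Hence
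\begin{align}
\sum_k\mu_k^{\rm s}R_k=\int_0^\infty\sum_{k:\mu_k^{\rm s}>t}R_k\,dt\leq\int_0^\infty\max_{k:\mu_k^{\rm s}>t}C_k\,dt=A(\bmu)
\end{align}
where an empty maximum is zero. This is the first inequality in (\ref{eq:strong}).

For the second one, group the strong users into levels $2^j\leq C_k<2^{j+1}$, $j\in\mathbb Z$. From each non-empty level, select a user with the largest weight. Then
\begin{align}
A(\bmu)\leq2\sum_{k\ {\rm selected}}\mu_kC_k
\end{align}
Divide the selected users into $\ell$ classes according to $j$ modulo $\ell$. It suffices to show that the users of one class can simultaneously receive the rates $C_k/2$.

Let $k_1<\ldots<k_m$ be a class, so that $C_{k_i}\geq8n^2C_{k_{i+1}}$. For $0<s\leq1$, the function $c_k(s)=\frac12\log|\bI+s\bG_k|$ satisfies
\begin{align}
C_k-\frac n2\log\frac1s\leq c_k(s)\leq\frac s2\tr\bG_k\leq sC_ke^{2C_k}
\label{eq:ck}
\end{align}
The first inequality uses $\bI+s\bG_k\succeq s(\bI+\bG_k)$, and the last uses $\tr\bG_k\leq e^{2C_k}-1$. Set $s_1=0$, $s_{m+1}=1$, and $s_i=e^{-2C_{k_i}}/4$ for $2\leq i\leq m$. This sequence is increasing. In Theorem~\ref{th:capacity}, take $\bK_{k_i}=(s_{i+1}-s_i)\bI$ and let the other matrices be zero. User $k_i$ obtains the rate $c_{k_i}(s_{i+1})-c_{k_i}(s_i)$. By (\ref{eq:ck}), we have $c_{k_i}(s_i)\leq C_{k_i}/4$. For $i<m$, we also have
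\begin{align}
C_{k_i}-c_{k_i}(s_{i+1})\leq n(C_{k_{i+1}}+\log2)\leq2n^2C_{k_{i+1}}\leq\frac{C_{k_i}}4
\end{align}
where we used $C_{k_{i+1}}\geq1/n$. For $i=m$, the left-hand side is zero. Thus, every rate is at least $C_{k_i}/2$, and (\ref{eq:strong}) follows.

We now turn to the weak users. They satisfy $\bG_k\preceq(e^{2/n}-1)\bI$, so Lemmas~\ref{lem:low} and~\ref{lem:beam} give
\begin{align}
\phi_{\cC}(\bmu^{\rm w})\leq\frac{\kappa_n}2e_{\bG}(\bmu^{\rm w})\leq e^{2/n}\kappa_n\,\phi_{\cC}(\bmu^{\rm w})
\label{eq:weak}
\end{align}
Since $\phi_{\cC}$ is subadditive and monotone, adding (\ref{eq:strong}) and (\ref{eq:weak}) yields
\begin{align}
\phi_{\cC}(\bmu)\leq A(\bmu)+\frac{\kappa_n}2e_{\bG}(\bmu^{\rm w})\leq\left(4\ell+e^{2/n}\kappa_n\right)\phi_{\cC}(\bmu)
\end{align}
Each of the two middle terms has the form $E[\max_k\mu_k\xi_k]$. So does their sum: choose one of the two random vectors by a fair coin and double it. Lemma~\ref{lem:realize} now gives the first bound in Theorem~\ref{th:upper}. If $C_K\geq1/n$, there are no weak users, and (\ref{eq:strong}) alone gives the second bound.

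\section{Extension to Fewer Users}

\subsection{Proof of Theorem~\ref{th:poly}}

We replace the net by a family of tensor products, and concentration by the following consequence of hypercontractivity.

\begin{Lem}[\!\!\cite{OD}, Chapter~10]
\label{lem:hyper}
Let $\by,\by'$ be uniform sign vectors whose coordinate pairs $(y_i,y_i')$ are independent, each with correlation $\rho$. If $J$ has uniform measure $p$, then $\Pr[\by\in J,\by'\in J]\leq p^{2/(1+|\rho|)}$.
\end{Lem}
For negative $\rho$, this is the two-function inequality applied to the indicators of $J$ and $-J$.

Choose an integer $a\geq2$ so large that $q=\lceil\log^2a\rceil$ satisfies
\begin{align}
\frac{\log(e(q+1))}{\log a}\leq\frac\epsilon4,\qquad\frac{8\log a}{q}\leq\frac\epsilon4
\label{eq:a}
\end{align}
For $n\geq a$, let $d=a^t$ be the largest power of $a$ not exceeding $n$. The users are indexed by the vectors $\bx=(\bx^{(1)},\ldots,\bx^{(t)})\in\{\pm1\}^{at}$, and
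\begin{align}
\bv_{\bx}=d^{-1/2}\,\bx^{(1)}\otimes\cdots\otimes\bx^{(t)}\in\mathbb R^d\subseteq\mathbb R^n
\end{align}
There are $2^{at}\leq n^a$ users. We apply Lemma~\ref{lem:criterion} with $\pi$ uniform, $N=d$, $L=1$ and $\eta=1$.

We first check (c). Let $\bv^1,\ldots,\bv^d$ be the vectors of $d$ independent users, and let $\Delta_i$ be the distance from $\bv^i$ to the span of its predecessors. Evaluating a feasible $\bW$ on the Gram--Schmidt vectors gives $\tr\bW\geq\sum_i\Delta_i^2$. Since $E[\bv_{\bx}\bv_{\bx}^\top]=\bI_d/d$, we have $E[\Delta_i^2]\geq1-(i-1)/d$. Hence (c) holds with $D=(d+1)/2$.

Next, put $b=qt$. Choose $\bx$ uniformly, and give each coordinate $i\in[at]$ an independent uniform label $c(i)\in[b]$. For $\bs\in\{\pm1\}^b$, let $\by(\bs)$ have coordinates $x_is_{c(i)}$. We define
\begin{align}
T_0=\{\by(\bs):\bs\in\{\pm1\}^b\}
\end{align}
The vector $\bv_{\by(\bs)}$ is a homogeneous polynomial of degree $t$ in $\bs$, so it lies in the span of the coefficients of that polynomial. Taking $\bW$ to be the projection onto this span, we get
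\begin{align}
F(T_0)\leq\binom{b+t-1}{t}\leq(e(q+1))^t\leq d^{\epsilon/4}
\label{eq:rank}
\end{align}

Let $J$ have measure $p\geq1/(2d)$, and let $Z$ be the fraction of $\bs$ for which $\by(\bs)\in J$. Then $E[Z]=p$. For fixed $\bs,\bs'$, the vectors $\by(\bs),\by(\bs')$ satisfy Lemma~\ref{lem:hyper} with $\rho=\bs^\top\bs'/b$. Averaging over independent uniform $\bs,\bs'$, we obtain
\begin{align}
E[Z^2]&\leq p^2E\left[p^{-2|\rho|}\right]\label{eq:z1}\\
&\leq2p^2\exp\left(\frac{2\log^2(1/p)}{b}\right)\label{eq:z2}\\
&\leq2p^2d^{\epsilon/4}\label{eq:z3}
\end{align}
where (\ref{eq:z1}) uses $1/(1+|\rho|)\geq1-|\rho|$, (\ref{eq:z2}) holds because $\rho$ is an average of $b$ independent signs, and (\ref{eq:z3}) uses $\log(1/p)\leq2\log d$ and (\ref{eq:a}). By the Cauchy--Schwarz inequality,
\begin{align}
\Pr[T_0\cap J\neq\emptyset]\geq\frac{E[Z]^2}{E[Z^2]}\geq\frac12d^{-\epsilon/4}
\end{align}

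Let $T$ be the union of $\lceil2d^{\epsilon/4}\log(2M)\rceil$ independent copies of $T_0$. Then (b) holds with $\beta=1/(2M)$. By (\ref{eq:rank}) and subadditivity, (a) holds with $r=3d^{\epsilon/2}(1+\log M)$. Lemma~\ref{lem:criterion} gives
\begin{align}
\Lambda_M(\cC)\geq\frac{d^{1-\epsilon/2}}{96(1+\log M)}
\end{align}
Since $d>n/a$, Theorem~\ref{th:poly} follows for large $n$.

\subsection{Proof of Theorem~\ref{th:small}}

For $K=2$, we use the planar decomposition behind the characterization in~\cite{Molchanov}. Approximate $\cC$ from outside, within a factor arbitrarily close to one, by a convex polygon that is closed under decreasing rates. Let the edges of its upper boundary have horizontal lengths $a_j$ and vertical lengths $b_j$. Starting from the $R_2$-axis, the edges with $\mu_1a_j>\mu_2b_j$ come first. Hence the maximum weighted sum rate of the polygon is $\sum_j\max\{\mu_1a_j,\mu_2b_j\}$. This has the form required in Lemma~\ref{lem:realize}, which proves the first claim.

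For $K=3$, take unit vectors in $\mathbb R^2$ at angles $0$, $\pi/3$ and $2\pi/3$. Choosing $\bW=\bI$ shows that $F([3])\leq2$. For any two of the vectors, there are two orthogonal lines, each at angle $\pi/12$ from one of them. Thus, $F(T)\geq2\cos^2(\pi/12)=1+\sqrt3/2$ when $|T|=2$.

On the other hand, all $x,y,z\geq0$ satisfy
\begin{align}
\max\{x,y\}+\max\{y,z\}+\max\{x,z\}\leq x+y+z+\max\{x,y,z\}
\end{align}
Using this in (\ref{eq:parallel}) with $\lambda=0$, we see that every parallel channel without a total power constraint obeys
\begin{align}
\sum_{|T|=2}\phi_{\cP}(\bw_T)\leq\sum_{|T|=1}\phi_{\cP}(\bw_T)+\phi_{\cP}(\bw_{[3]})
\end{align}
For the channel in Lemma~\ref{lem:embed}, the inclusions $\cC\subseteq\cP\subseteq\Lambda\cC$ therefore imply $3(1+\sqrt3/2)\leq5(1+\eta)^2\Lambda$. For small $\eta$, this forces $\Lambda>1.11$.

\section{Conclusions}

We showed that the matrix-valued capacity region in~\cite{WSS,EU} cannot, in general, be replaced by that of a parallel channel. With $n$ antennas and an unrestricted number of users, the worst-case cost of doing so is asymptotic to $n/(2\log n)$. A cost of this size requires very weak users, and nearly all of it is already present with polynomially many users. We have not determined the optimal dependence on the number of users, or whether Theorem~\ref{th:lower} is tight when $M$ grows faster than every power of $n$.

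\appendix
\section{Proof of Lemma~\ref{lem:beam}}
\label{app:beam}

We absorb $\mu_k$ into $\bB_k$, and write $f=f_{\bB}(\bmu)$ and $\bar e=e_{\bB}(\bmu)$. We may assume $f>0$. Let $\{\bK_k\}$ and $\bW$ be optimal in (\ref{eq:primal}) and (\ref{eq:dual}). Then $\bar e\leq E[\bg^\top\bW\bg]=f$, which is the first inequality.

For the second one, note that $\sum_k\tr((\bW-\bB_k)\bK_k)=0$. Every term is the trace of a product of two positive semi-definite matrices, so $\bW\bK_k=\bB_k\bK_k$ for all $k$. Therefore,
\begin{align}
\bW^2=\sum_k\bW\bK_k\bW=\sum_k\bB_k\bK_k\bB_k
\end{align}
Write each $\bK_k$ as a sum of rank-one matrices $\bx\bx^\top$. For each such term, put $\omega=\bx^\top\bB_k\bx$ and $\bv=\bB_k\bx/\sqrt\omega$. Terms with $\omega=0$ have $\bB_k\bx=\bO$ and are dropped. The Cauchy--Schwarz inequality gives $\bv\bv^\top\preceq\bB_k$. Indexing all terms by $j$, we have
\begin{align}
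\bW^2=\sum_j\omega_j\bv_j\bv_j^\top,\qquad\sum_j\omega_j=f,\qquad\bar e\geq E\Big[\max_j(\bg^\top\bv_j)^2\Big]
\label{eq:decomp}
\end{align}
For every orthogonal projection $\bQ$, averaging with the weights $\omega_j/f$ and applying the Cauchy--Schwarz inequality gives
\begin{align}
\max_j\|\bQ\bv_j\|^2\geq\frac{\tr(\bQ\bW^2)}{f}\geq\frac{(\tr\bQ\bW)^2}{nf}
\label{eq:proj}
\end{align}
Since $\bar e\geq\max_j\|\bv_j\|^2$, the case $\bQ=\bI$ shows that
\begin{align}
\tr\bW^2\leq\bar ef,\qquad f\leq n\bar e
\label{eq:rough}
\end{align}
In particular, a finite $\kappa_n$ exists for every $n$, and we only need to consider large $n$.

If $\bar e\geq2f\log n/n$, there is nothing to prove. Assume the contrary, and let $m=\lfloor n/(2\log^3n)\rfloor$. If $\bI-\bQ$ has rank at most $m$, then (\ref{eq:rough}) yields
\begin{align}
\tr((\bI-\bQ)\bW)\leq\sqrt{m\tr\bW^2}\leq\frac f{\log n}
\end{align}
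By (\ref{eq:proj}), some $j$ then satisfies
\begin{align}
\|\bQ\bv_j\|^2\geq\sigma^2,\qquad\sigma^2=\Big(1-\frac1{\log n}\Big)^2\frac fn
\end{align}
We can thus select $m$ of the vectors one after another, each at distance at least $\sigma$ from the span of the earlier ones. Call them $\bv^1,\ldots,\bv^m$.

Let $g_1,\ldots,g_m$ be the coordinates of $\bg$ along their Gram--Schmidt vectors. These are independent standard Gaussians. Each $\bg^\top\bv^i$ equals $\sigma_ig_i$, with $\sigma_i\geq\sigma$, plus a function of $g_1,\ldots,g_{i-1}$. Shifting a centered Gaussian cannot increase the probability of a symmetric interval. Conditioning successively, we get, for all $t\geq0$,
\begin{align}
\Pr\Big[\max_{i\leq m}|\bg^\top\bv^i|\leq t\Big]\leq\Pr[\sigma|g_1|\leq t]^m
\end{align}
Together with (\ref{eq:decomp}), this gives
\begin{align}
\bar e\geq\sigma^2E\Big[\max_{i\leq m}g_i^2\Big]=(1-o(1))\,\frac{2\log n}{n}\,f
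\end{align}
where we used $E[\max_{i\leq m}g_i^2]=(2+o(1))\log m$ and $\log m=(1-o(1))\log n$. This proves the lemma.

\end{document}
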